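# How Long Must Follow-Up Be? Deconvolution Regression With a Nonnegative Error and Right Censored Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonnegative covariate is contaminated by a nonnegative, ordinary smooth error of order $\beta$, and the sum is right censored. The error and censoring laws are known, and the censoring law ends with an atom at $\tau$. We ask how large $\tau$ must be for a regression function to be estimable on $[x_0,x]$ at the complete-data rate $n^{-2k/(2k+2\beta+1)}$. The loss is integrated squared error, and the regression function and covariate density have $k$ bounded derivatives.

The answer depends on the phase of the error's characteristic function, whose upper mean slope we call the delay. For the class of errors with zero delay, the sharp threshold is
$$\tau_*=x\Big(1+\frac{2k}{2\beta+1}\Big).$$
If $\tau>\tau_*$, every such error allows the complete-data rate. If $x<\tau<\tau_*$, the worst minimax rate is $n^{-(1-x/\tau)+o(1)}$. It occurs for an error whose density is within one percent of a gamma density and whose characteristic function has exactly the gamma modulus. Allowing a small delay $a$ lowers this worst exponent by an amount of order $a\log(1/a)$. For errors of Beta type we find the exact order of the minimax risk at all but finitely many $x<\tau$. When the right endpoint of the error is the rougher one, the exponent is a step function of $x$.

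# CHAPTER 1: INTRODUCTION

Ozkan [1] studies regression on a duration that is first measured with error and then right censored. The recorded durations are nonnegative, and the ordinary smooth error in that thesis's simulation is chosen to be nonnegative too. For an adjusted mean squared error, the thesis states the same rate as for complete data, with no condition on how long subjects are followed.

With a nonnegative error, one might expect that little follow-up is needed. The law of $X+E$ on $[0,\tau]$ involves the law of $X$ only on $[0,\tau]$. If the support of $E$ starts at zero, Titchmarsh's convolution theorem shows that the first determines the second. So any $\tau>x$ identifies the regression function up to $x$.

We ask how much follow-up is needed to keep the *rate*. It can be a multiple of $x$. For $k=2$ and zero-delay errors of order one, the critical follow-up is $7x/3$.

The reason is that the Laplace transform of the error may have zeros in the right half-plane, which the modulus of the characteristic function does not reveal. If $z$ is such a zero, the error annihilates $e^{zv}$. After this function is cut off near $v=0$, it leaves a bounded trace in the data, although its size is $e^{x\operatorname{Re}z}$ at $x$ and $e^{\tau\operatorname{Re}z}$ at $\tau$. This suggests the exponent $1-x/\tau$. Our main upper bound shows that, at zero delay, no arrangement of zeros does worse.

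The rest of Chapter 1 reviews earlier work and defines the estimator. Chapter 2 proves the rates, first for general errors and then for errors of Beta type. Chapter 3 gives examples, and Chapter 4 concludes.

## 1.1 Literature Review

Deconvolving kernels go back to Stefanski and Carroll [2]. Optimal rates for complete data are due to Fan [3] for densities and to Fan and Truong [4] for regression. In that setting, Plancherel's identity bounds the integrated variance through the modulus of the characteristic function alone.

For censored data, Chakrabarty [5] combines deconvolution with the Kaplan–Meier estimator. Ozkan [1] uses the inverse censoring weights of Satten and Datta [6]. Comte, Samson and Stirnemann [7] bound the risk of a hazard estimator when the error affects both the lifetime and the censoring time. Abramovich, Pensky and Rozenholc [8] obtain minimax rates for one-sided convolution observed on a finite interval, for smooth kernels. We know of no earlier follow-up threshold, or minimax exponent depending on $x/\tau$, in these models.

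Several of our ideas have precedents.

- Inversion by recursion from the left or the right is used for uniform errors in [9], and for characteristic functions with real zeros in [10, 11].
- In control theory, zeros in the right half-plane are known to make stable inversion depend on future values [12].
- Stability exponents that vary with location occur for the truncated Hilbert transform [13] and in analytic continuation [14].
- Lemma 2.2 is a minimum modulus estimate in the spirit of Cartan's lemma. Lemma 2.3 uses the $\bar\partial$ method from the corona problem [15; 16, Chapter VIII].

## 1.2 Model Construction

We observe $n$ independent copies of $(W,\delta,Z)$, where
$$m(v)=\mathbb E(Z\mid X=v),\quad Y=X+E,\quad W=\min(Y,C),\quad \delta=I(Y\le C).$$
Let $f$ be the density of $X$ and let $g=mf$. Let $P$ be the law of $E$, and put $\bar G(y)=\mathbb P(C\ge y)$. We estimate $m$ on $[x_0,x]$, where $0<x_0<x<\tau$.

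Call a locally square integrable function $\psi$ *admissible* if it vanishes on $(-\infty,x-\tau)$. For such a kernel, put
$$\hat g(v)=\operatorname{Re}\frac1n\sum_{i=1}^n\frac{\delta_iZ_i}{\bar G(W_i)}\,\psi(v-W_i),\qquad \hat m=\frac{\hat g}{\max(\hat f,1/M)}.\tag{1.1}$$
Here $\hat f$ is $\hat g$ with every $Z_i$ replaced by $1$, and $M$ is the constant in (A3) below. Unlike (1.14) of [1], this estimator weights the numerator as well as the denominator. Admissibility means that no value of $Y$ beyond $\tau$ is needed.

Write $\tilde h(s)=\int e^{-sy}h(y)\,dy$ and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Let $L(s)=\mathbb Ee^{-sE}$, so that the characteristic function of $E$ is $\varphi(t)=L(-it)$.

For a sufficiently large fixed integer $N$ and for $t\ge1$, let $\kappa_t$ be the function on $[0,\infty)$ with
$$\tilde\kappa_t(s)=1-\big(1-(1+s/t)^{-N}\big)^N .$$
On $\operatorname{Re}s\ge0$ it satisfies
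$$|1-\tilde\kappa_t(s)|\lesssim\min(1,|s|/t)^N,\qquad|\tilde\kappa_t(s)|\lesssim(1+|s|/t)^{-N}.\tag{1.2}$$
Constants in $\lesssim$ may depend on the error and censoring laws and on all fixed parameters.

# CHAPTER 2: THE RATE OF CONVERGENCE

The following assumption is in force throughout. The $C^k$ norm is the largest supremum norm on $\mathbb R$ among the derivatives of orders $0,\dots,k$, where $k\ge1$ is an integer.

**Assumption A**

- **(A1)** $(X,Z)$, $E$ and $C$ are independent, $X\ge0$ and $E\ge0$. The laws of $E$ and $C$ are known.
- **(A2)** $0\le C\le\tau$ and $\mathbb P(C=\tau)>0$.
- **(A3)** $\|f\|_{C^k}\le M$, $\|m\|_{C^k}\le M$, $\mathbb E(Z^2\mid X)\le M^2$, and $f\ge1/M$ on $[x_0,x]$. The constant $M\ge1$ is large enough to allow a density $f_0$ that is positive on $(0,\infty)$.

The minimax risk is
$$\mathcal R_n=\inf_{\hat m}\ \sup\ \mathbb E\int_{x_0}^x(\hat m-m)^2 .$$
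The infimum is over all estimators, and the supremum is over the laws of $(X,Z)$ allowed by Assumption A.

**Definition 2.1.** The error is *ordinary smooth of order* $\beta>0$ if $|\varphi(t)|\asymp(1+|t|)^{-\beta}$ on $\mathbb R$. This is condition (2.2) of [1] together with its condition (B1).

**Definition 2.2.** Let $\vartheta$ be a continuous argument of a nonvanishing $\varphi$. The *delay* of $E$ is
$$\operatorname{del}(E)=\limsup_{\sigma\to\infty}\ \sup_{t\in\mathbb R}\ \frac1{\sigma^2}\int_t^{t+\sigma}\big[\vartheta(u+\sigma)-\vartheta(u)\big]\,du .$$

If $\vartheta$ is continuously differentiable, then $\operatorname{del}(E)\le\limsup_{|t|\to\infty}\vartheta'(t)$. For ordinary smooth errors, Lemma 2.2 shows that the delay is nonnegative, and is at most $a$ when $E\le a$. In particular, the delay is zero if $\varphi$ is continuously differentiable and $\varphi'/\varphi\to0$.

## 2.1 Case 1: General Ordinary Smooth Errors

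**Theorem 2.1 (Upper bound).** There is an absolute constant $c_0$ with the following property. Let $E$ be ordinary smooth of order $\beta$, with $\operatorname{del}(E)\le a<\infty$. Suppose that
$$\frac x\tau+c_0\,\frac a\tau\log\Big(2+\frac\tau a\Big)<\xi<1,\tag{2.1}$$
where the term containing $a$ is zero if $a=0$. Then an estimator of the form (1.1) gives
$$\mathcal R_n\lesssim n^{-2k/(2k+2\beta+1)}+n^{-(1-\xi)}.$$

The proof uses three lemmas. The first reduces the problem to the choice of a kernel.

**Lemma 2.1.** For every admissible $\psi$,
$$\mathcal R_n^{1/2}\lesssim\sup_h\|\psi*P*h-h\|_{L^2(0,x)}+n^{-1/2}\|\psi\|_{L^2(-\infty,x)}.$$
The supremum is over functions supported in $[0,\infty)$ that lie in the unit ball of the Sobolev space $W^{k,2}(\mathbb R)$.

*Proof.* If $v\le x$ and $Y>\tau$, then $\psi(v-Y)=0$. Therefore
$$\mathbb E\hat g(v)=\operatorname{Re}\mathbb E[Z\psi(v-Y)]=\operatorname{Re}(\psi*P*g)(v).$$
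This involves $g$ only on $[0,\tau]$. We may thus multiply $g$ by a fixed smooth compactly supported function equal to one there, after which its Sobolev norm is bounded.

The variance of $\hat g$, integrated over $(0,x)$, is at most $M^2\|\psi\|^2_{L^2(-\infty,x)}/(n\bar G(\tau))$. The same statements hold for $\hat f$. Finally, on $[x_0,x]$,
$$|\hat m-m|\le M|\hat g-g|+M^2|\hat f-f|.\qquad\square$$

The second lemma turns a bound on the delay into a lower bound inside the half-plane.

**Lemma 2.2.** Let $E$ be ordinary smooth of order $\beta$. Then $0\le\operatorname{del}(E)\le\operatorname{ess\,sup}E$. Moreover $L=\Theta O$, where both factors are holomorphic in $\mathbb C_+$, $|\Theta|\le1$ and $|O(s)|\asymp|1+s|^{-\beta}$.

For every $a'>\operatorname{del}(E)$ there is $\sigma_0$ with the following property. If $0<\varepsilon\le1/2$ and $\operatorname{Re}s_0=\sigma\ge\sigma_0$, then
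$$\min_{|s-s_0|=\rho}|\Theta(s)|\ge\exp\{-c_1a'\sigma\log(1/\varepsilon)\}$$
for a set of radii $\rho\in[0,\varepsilon\sigma]$ of measure at least $\varepsilon\sigma/2$. The constant $c_1$ is absolute.

*Proof.* Take the inner–outer factorization $L=\Theta O$ [16, Chapter II]. The function $L$ is continuous up to the imaginary axis and has no zeros there. Hence its zeros $z\in\mathbb C_+$ have no finite accumulation point, and its singular inner factor is $e^{-a_0s}$ for some $a_0\ge0$. Counting zeros with multiplicity,
$$-\log|\Theta(s)|=a_0\operatorname{Re}s+\frac12\sum_z\log\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}z}{|s-z|^2}\Big).\tag{2.2}$$
The function $\Theta$ is holomorphic across the axis, and the argument of $\Theta(-it)$ has derivative
$$\nu(t)=a_0+\sum_z\frac{2\operatorname{Re}z}{|z+it|^2}\ge0.\tag{2.3}$$

The function $\log|O(s)(1+s)^\beta|$ is the Poisson integral of a bounded function, which gives the estimate for $O$. The conjugate of a bounded function has bounded mean oscillation [16, Chapter VI]. So the means of $\arg O(-it)$ over adjacent intervals of equal length differ by a bounded amount. It follows that, uniformly in $t$,
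$$\Big|\frac1{\sigma^2}\int_t^{t+\sigma}[\vartheta(u+\sigma)-\vartheta(u)]\,du-\frac1{\sigma^2}\int(\sigma-|u-t-\sigma|)_+\,\nu(u)\,du\Big|\lesssim\frac1\sigma .\tag{2.4}$$
Thus the delay is nonnegative. If $E\le a$, apply (2.4) to $a-E$, whose phase is $at-\vartheta(t)$. This gives $\operatorname{del}(E)\le a$.

For large $\sigma$, (2.4) also gives $\int_I\nu\le2a'\sigma$ for every interval $I$ of length $\sigma$. Integrate (2.3) against the Cauchy density with scale $\sigma$ and center $-\operatorname{Im}s_0$. Summing over such intervals, we obtain
$$a_0\sigma+2\sum_z\pi_z\le3a'\sigma,\qquad\text{where }\ \pi_z=\frac{\sigma(\sigma+\operatorname{Re}z)}{|z+\bar s_0|^2}.\tag{2.5}$$

On the circle $|s-s_0|=\rho\le\varepsilon\sigma$, the right side of (2.2) is at most
$$\Psi(\rho)=2a_0\sigma+\sum_z\frac12\log\Big(1+\frac{8\sigma\operatorname{Re}z}{(|z-s_0|-\rho)^2}\Big).$$
We bound each summand, using $|z+\bar s_0|\le|z-s_0|+2\sigma$.

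- If $|z-s_0|\ge\sigma$, the summand is at most $16\sigma\operatorname{Re}z/|z-s_0|^2\le144\pi_z$.
- If $|z-s_0|<\sigma$, then $\pi_z\ge1/9$. The summand is at most $\log\big(5\sigma/\big||z-s_0|-\rho\big|\big)$, whose mean over $\rho\in[0,\varepsilon\sigma]$ is at most $\log(10e/\varepsilon)$.

By (2.5), the mean of $\Psi$ is at most $\frac12c_1a'\sigma\log(1/\varepsilon)$ for an absolute $c_1$. Markov's inequality finishes the proof. $\square$

The third lemma is the main step. In its identity, $F$ will determine the variance and $R$ the bias. The term with $Q$ will contribute nothing, because $X\ge0$.

**Lemma 2.3.** Under the conditions of Theorem 2.1, for every $\Lambda\ge1$ there are bounded holomorphic functions $F,Q,R$ on $\mathbb C_+$ such that
$$e^{-(\tau-x)s}=\Theta F+e^{-\tau s}Q+R,\qquad\|F\|_\infty\lesssim\Lambda^{\xi},\qquad\|R\|_\infty\lesssim\Lambda^{\xi-1}.\tag{2.6}$$
The constants do not depend on $\Lambda$.

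*Proof.* Take $c_0=c_1+2$. For $a'>a$, put $\varepsilon=a'/(2a'+\tau)$ and $D=c_1a'\log(1/\varepsilon)$. Since $\varepsilon x\le a'\le2a'\log(1/\varepsilon)$, condition (2.1) lets us fix $a'$ so that
$$(1+\varepsilon)x+D\le\xi\tau .$$
Define $\sigma$ by $\Lambda=e^{\sigma\tau}$. We may assume $\sigma\ge\sigma_0$, because the solution for $\sigma_0$ serves for all smaller $\Lambda$.

*A cutoff that varies only where $\Theta$ is not small.* Let $\mathcal G=\{|\Theta|\ge e^{-D\sigma}\}$. Consider polygonal paths in $\mathbb C_+$ from $\{0<\operatorname{Re}s\le\sigma\}$ to a point $s$. Let $\operatorname{len}(s)$ be the infimum of the length that such a path spends in $\mathcal G$. This function is 1-Lipschitz and is locally constant outside $\mathcal G$.

A path that reaches $\operatorname{Re}s\ge(1+\varepsilon)\sigma$ passes through a point $s_0$ of real part $\sigma$. It then meets every circle about $s_0$ of radius at most $\varepsilon\sigma$. The distance to $s_0$ is 1-Lipschitz, so by Lemma 2.2 the path spends length at least $\varepsilon\sigma/2$ in $\mathcal G$. Hence
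$$\chi=\max\{0,\,1-2\operatorname{len}/(\varepsilon\sigma)\}$$
equals $1$ for $\operatorname{Re}s\le\sigma$ and $0$ for $\operatorname{Re}s\ge(1+\varepsilon)\sigma$. Its gradient has norm at most $2/(\varepsilon\sigma)$ and vanishes outside $\mathcal G$.

*Correction to holomorphic functions.* For bounded $h$ supported in the strip $\sigma\le\operatorname{Re}w\le3\sigma/2$, define
$$Th(s)=\frac1\pi\iint h(w)\Big(\frac1{s-w}-\frac1{s+\bar w}\Big)\,dA(w),\qquad s\in\mathbb C_+ .$$
The kernel is at most $3\sigma/\big(|s-w|\max(\sigma,|s-w|)\big)$ in modulus. Thus $Th$ is continuous and $\|Th\|_\infty\lesssim\sigma\|h\|_\infty$. Also $\bar\partial Th=h$ in the sense of distributions.

Let $h_1=e^{xs}\,\bar\partial\chi/\Theta$, taken as zero outside $\mathcal G$, and let $h_2=e^{-\tau s}h_1$. Then
$$\|Th_1\|_\infty\lesssim e^{((1+\varepsilon)x+D)\sigma}\le\Lambda^\xi,\qquad\|Th_2\|_\infty\lesssim e^{(x+D-\tau)\sigma}\le\Lambda^{\xi-1}.$$
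Set
$$F=e^{-\tau s}Th_1-Th_2,\qquad Q=\chi e^{xs}-\Theta\,Th_1,\qquad R=(1-\chi)e^{-(\tau-x)s}+\Theta\,Th_2 .$$
Each is bounded and annihilated by $\bar\partial$, so each is holomorphic by Weyl's lemma. Substitution gives the identity in (2.6). The bounds follow because $|(1-\chi)e^{-(\tau-x)s}|\le\Lambda^{\xi-1}$. $\square$

*Proof of Theorem 2.1.* Decreasing $\xi$ slightly if necessary, assume $1-\xi\ne2k/(2k+2\beta+1)$. Let $J$ be the largest integer with $2^{J(2k+2\beta+1)}\le n$. Put $\Delta_0=\tilde\kappa_1$, and $\Delta_j=\tilde\kappa_{2^j}-\tilde\kappa_{2^{j-1}}$ for $j\ge1$.

For $0\le j\le J$, let $F_j,Q_j,R_j$ be given by Lemma 2.3 with
$$\Lambda_j=n^{1/2}\,2^{-j(k+\beta+1/2)}\ge1.$$
Define $\psi$ by
$$\tilde\psi(s)=e^{(\tau-x)s}\sum_{j=0}^J\frac{F_j(s)\Delta_j(s)}{O(s)}.$$
By (1.2), the sum belongs to the Hardy space $H^2(\mathbb C_+)$. The Paley–Wiener theorem shows that $\psi$ is admissible. Plancherel's identity gives
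$$n^{-1/2}\|\psi\|_2\lesssim\sum_jn^{-1/2}2^{j(\beta+1/2)}\Lambda_j^\xi=\sum_j2^{-jk}\Lambda_j^{\xi-1}.$$

By (2.6),
$$\tilde\psi L=\tilde\kappa_{2^J}-e^{-xs}\sum_jQ_j\Delta_j-e^{(\tau-x)s}\sum_jR_j\Delta_j .$$
Apply this multiplier to a function $h$ from Lemma 2.1. The second term produces a function supported in $[x,\infty)$. On the imaginary axis, (1.2) gives $\|\Delta_j\tilde h\|_2\lesssim2^{-jk}$ and $\|(1-\tilde\kappa_{2^J})\tilde h\|_2\lesssim2^{-Jk}$. Therefore
$$\mathcal R_n^{1/2}\lesssim2^{-Jk}+\sum_{j=0}^J2^{-jk}\Lambda_j^{\xi-1}.$$
The sum is geometric, with a fixed ratio different from one. Its first term is $n^{-(1-\xi)/2}$ and its last is at most $2^{-Jk}$. $\square$

**Remark 2.1.** Suppose in addition that the phase $\vartheta$ is bounded. This holds for gamma errors, and whenever $t^\beta\varphi(t)$ has a nonzero limit as $t\to\infty$, which is how we read (D1) of [1]. By (2.4), $\nu$ is then integrable, so $a_0=0$ and $\Theta$ has finitely many zeros. Choose a bounded holomorphic $Q$ that interpolates $e^{xs}$ at them, with multiplicities. The identity in (2.6) then holds with $R=0$ and a fixed bounded $F$. The proof above gives $\mathcal R_n\lesssim n^{-2k/(2k+2\beta+1)}$ for every $\tau>x$.

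We now show that both terms in Theorem 2.1 are needed. Let $\gamma_\beta(y)=y^{\beta-1}e^{-y}/\Gamma(\beta)$ for $y>0$, and put
$$\lambda_a(v)=v+\frac a2\log\frac{2ev}a\quad(a>0),\qquad\lambda_0(v)=v .$$

**Theorem 2.2 (Lower bounds).**

(i) If $|\varphi(t)|\lesssim(1+|t|)^{-\beta}$, then $\mathcal R_n\gtrsim n^{-2k/(2k+2\beta+1)}$.

(ii) Let $\beta>0$, $a\ge0$ and $0<\eta_0<1$. There is an error density $f_E$ with
$$|\varphi(t)|=(1+t^2)^{-\beta/2},\qquad|f_E-\gamma_\beta|\le\eta_0\gamma_\beta,\qquad\operatorname{del}(E)\le a,\tag{2.7}$$
such that, for every $k$ and all $0<x_0<x<\tau$ with $\tau\ge a$,
$$\mathcal R_n\ge n^{-(1-\lambda_a(x)/\lambda_a(\tau))-o(1)}.$$

We need a testing lemma and a construction.

**Lemma 2.4.** Fix $\eta>0$ and an interval $I\subset[x_0,x]$. For each $n$, let $(g_i)$ be a finite family of real functions supported in $[\eta,\tau+1]$, whose restrictions to $I$ have disjoint supports. Suppose that, uniformly over $i$ and over signs $\omega_i=\pm1$,
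$$\Big\|\sum_i\omega_ig_i\Big\|_{C^k}\lesssim1,\qquad\|P*g_i\|_{L^2(0,\tau)}\lesssim n^{-1/2}.$$
Then $\mathcal R_n\gtrsim\sum_i\|g_i\|^2_{L^2(I)}$.

*Proof.* Let $\zeta_0$ be a smooth probability density supported in $[\tau+1,\tau+2]$. Put $g_i^0=g_i-\zeta_0\int g_i$ and $u_i=P*g_i^0$. Then $\int u_i=0$. Since $E\ge0$, we also have $u_i=P*g_i$ on $[0,\tau]$.

Let $X$ have density $f_0$, and let $Z\in\{-1,1\}$ have conditional mean $m_\omega=c\sum\omega_ig_i^0/f_0$. For a small constant $c$ we have $\|m_\omega\|_{C^k}\le1/2$, so (A3) holds. With $f_Y=P*f_0$ and $u_\omega=c\sum\omega_iu_i$, we have $|u_\omega|\le f_Y/2$.

An uncensored observation $(y,z)$ has density $\frac12\bar G(y)\{f_Y(y)+zu_\omega(y)\}$. If $e_0$ is the left endpoint of the support of $P$, then $u_i$ vanishes below $e_0+\eta$. The continuous function $f_Y$ is bounded away from zero on $[e_0+\eta,\tau]$.

A censored observation has density $\frac12\int_y^\infty(f_Y+zu_\omega)$ with respect to the law of $C$. For $y\le\tau$,
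$$\int_y^\infty f_Y\ge\mathbb P(X>\tau)>0,\qquad\Big|\int_y^\infty u_i\Big|=\Big|\int_0^yu_i\Big|\lesssim n^{-1/2}.$$

So, for small $c$, two laws of one observation that differ in a single sign have $\chi^2$ divergence at most $1/n$. The corresponding product laws have divergence at most $e-1$. By Assouad's lemma [17, Section 2.7], every estimator of $\omega$ then misses a fixed positive fraction of the signs on average, and this holds coordinate by coordinate under the uniform prior. A wrong $i$th sign costs at least a constant times $\|g_i\|^2_{L^2(I)}$. $\square$

**Lemma 2.5.** Let $\beta_0=\min(\beta,1/2)$. For integers $j\ge4$, put $t_j=t_*j^{4/\beta_0}$ and $J_j=1+\lfloor aj/2\rfloor$, and define
$$b_j(s)=\frac{(s-j)^2+t_j^2}{(s+j)^2+t_j^2},\qquad B=\prod_{j\ge4}b_j^{J_j}.$$
If $t_*$ is large enough, then $B(s)(1+s)^{-\beta}$ is the Laplace transform of a probability density satisfying (2.7).

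*Proof.* Constants in this proof are uniform in $t_*\ge1$. The product converges locally uniformly on $\operatorname{Re}s>-4$. It satisfies $B(0)=1$, $|B|=1$ on the imaginary axis and $|B|\le1$ on $\mathbb C_+$. The phase of $B(-it)$ has derivative
$$\nu(t)=\sum_{j,\pm}\frac{2jJ_j}{j^2+(t\pm t_j)^2}.$$
The intervals $|t\pm t_j|\le j^2$ are disjoint. Each term is at most $a+2/j$ on its own interval and is $\lesssim j^{-2}$ elsewhere. So $\nu$ is bounded, and dominated convergence gives $\limsup_{|t|\to\infty}\nu(t)\le a$.

Let $s=-u+it$ with $0\le u\le2$. For a zero $z=j\pm it_j$,
$$0\le\log\Big|\frac{s-z}{s+\bar z}\Big|\le\frac{2uj}{(j-u)^2+(t\mp t_j)^2}\le\frac{16j}{j^2+(t\mp t_j)^2}.$$
Every subproduct of $B$ is therefore bounded by $e^{8\nu(t)}$ at $s$. Telescoping the product gives
$$|B(s)-1|\lesssim\sum_jJ_j|b_j(s)-1|\lesssim\sum_j\frac{j^2(1+|t|)}{(t_j+|t|)\big(1+\big||t|-t_j\big|\big)}.$$
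As $t_*\to\infty$, it follows that $\sup_{1\le u\le2}|B(-u)-1|\to0$ and
$$\sup_{0\le u\le2}\int\frac{|B(-u+it)-1|}{(1+|t|)^{\beta_0}}\,dt\lesssim\sum_jj^2t_j^{-\beta_0}\log t_j\to0.\tag{2.8}$$

The function $(B(s)-1)(1+s)^{-\beta_0}$ is bounded on $\mathbb C_+$ and integrable on the imaginary axis. It is therefore the transform of a real function $h$ on $[0,\infty)$, given by the inversion integral. Move that integral to $\operatorname{Re}s=-2$, passing around the cut $[-2,-1]$. The horizontal pieces vanish at infinity because $B$ is bounded. By (2.8), for all $y>0$,
$$|h(y)|\le o(1)\,e^{-2y}+\frac{\sin\pi\beta_0}\pi\int_1^2|B(-u)-1|\,(u-1)^{-\beta_0}e^{-uy}\,du\le o(1)\,\gamma_{\beta_0}(y),$$
where $o(1)\to0$ as $t_*\to\infty$, uniformly in $y$.

Take $f_E=\gamma_\beta+h*\gamma_{\beta-\beta_0}$, with $\gamma_0$ read as the unit mass at zero. For large $t_*$ we have $|f_E-\gamma_\beta|\le\eta_0\gamma_\beta$. Its transform is $B(s)(1+s)^{-\beta}$, so its integral is one. The gamma factor has bounded phase, so the delay is at most $a$. $\square$

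*Proof of Theorem 2.2.* (i) Fix a real nonzero $K\in C_c^\infty(0,1)$ whose first $N$ moments vanish. Let $t=n^{1/(2k+2\beta+1)}$. Place a number of order $t$ of disjointly supported functions $g_i(v)=t^{-k}K(t(v-v_i))$ in $[x_0,x]$. By Plancherel's identity, $\|P*g_i\|_2\lesssim t^{-k-\beta-1/2}=n^{-1/2}$. Lemma 2.4 gives $\mathcal R_n\gtrsim t^{-2k}$.

(ii) Use the error of Lemma 2.5. The point $z_j=j+it_j$ is a zero of $L$ of multiplicity $J_j$. Hence $\Phi_j(v)=v^{J_j-1}e^{z_jv}$ satisfies
$$\mathbb E\,\Phi_j(y-E)=\partial_z^{J_j-1}\big[e^{zy}L(z)\big]_{z=z_j}=0\qquad(y\in\mathbb R).$$
Fix $\eta$ with $0<2\eta<\min(x,1)$. Take a smooth function $0\le\zeta\le1$ that is supported in $[\eta,\tau+2\eta]$ and equals one on $[2\eta,\tau]$. Put $h_j(v)=\zeta(v)\Phi_j(v-2\eta)$.

For $y\le\tau$, only the part removed on the left contributes to $P*h_j(y)$. Thus, with $0^0=1$,
$$|P*h_j(y)|\le\sup_{v\le0}|\Phi_j(v)|=\Big(\frac{J_j-1}{ej}\Big)^{J_j-1}.$$
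Since $|z_j|$ and $J_j$ grow at most polynomially in $j$,
$$\|h_j\|_{C^k}\le\tau^{J_j-1}e^{j\tau+o(j)},\qquad\|h_j\|_{L^2(x_0,x)}\ge(x-2\eta)^{J_j-1}e^{j(x-2\eta)-o(j)}.$$
The second estimate comes from integrating over $[x-1/j,x]$.

Divide $h_j$ by the first of these bounds. Let $g_1$ be the real or imaginary part of the result, whichever is larger in $L^2(x_0,x)$. Since $(J_j-1)/j\to a/2$, we have $\|g_1\|_{C^k}\le1$ and
$$\|P*g_1\|_{L^2(0,\tau)}\le e^{-j\lambda_a(\tau)+o(j)},\qquad\|g_1\|_{L^2(x_0,x)}\ge e^{-j[\lambda_a(\tau)-\lambda_a(x-2\eta)]-o(j)}.$$
Here $\lambda_a(\tau)>0$ because $\tau\ge a$. Choose $j=\lceil(1+\eta)\log n/(2\lambda_a(\tau))\rceil$. Lemma 2.4, applied to this single function, gives
$$\liminf_{n\to\infty}\frac{\log\mathcal R_n}{\log n}\ge-(1+\eta)\Big(1-\frac{\lambda_a(x-2\eta)}{\lambda_a(\tau)}\Big).$$
Now let $\eta\downarrow0$. $\square$

**Corollary 2.1 (The follow-up threshold).** Consider ordinary smooth errors of order $\beta$, and let $\tau_*=x\{1+2k/(2\beta+1)\}$.

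1. If $\tau>\tau_*$, then $\mathcal R_n\asymp n^{-2k/(2k+2\beta+1)}$ for every error whose delay is zero or sufficiently small.
2. If $x<\tau\le\tau_*$, then $\mathcal R_n\le n^{-(1-x/\tau)+o(1)}$ for every error with zero delay. One such error gives equality for all these $x$ and $\tau$.
3. Let $e(a)$ be the infimum of $\liminf_n(-\log\mathcal R_n/\log n)$ over errors with delay at most $a$. If $x<\tau\le\tau_*$, then $1-x/\tau-e(a)\asymp a\log(1/a)$ as $a\downarrow0$.

*Proof.* The inequality $\tau>\tau_*$ is equivalent to $1-x/\tau>2k/(2k+2\beta+1)$. Parts 1 and 2 thus follow from Theorems 2.1 and 2.2. Part 3 follows from the same theorems and the expansion
$$\frac{\lambda_a(x)}{\lambda_a(\tau)}-\frac x\tau\sim\frac{\tau-x}{2\tau^2}\,a\log\frac1a .\qquad\square$$

## 2.2 Case 2: Errors of Beta Type

The error in Theorem 2.2 was built for the purpose, but familiar errors also lose the complete-data rate. Suppose that
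$$f_E(y)=y^{p-1}(a-y)^{q-1}w(y),\qquad0<y<a,\tag{2.9}$$
and $f_E=0$ elsewhere. Here $a,p,q>0$, $w\in C^\infty[0,a]$, $w\ge0$ and $w(0)w(a)>0$. In this section $\varphi$ may have real zeros.

**Theorem 2.3 (Exact rates).** Assume (2.9).

(i) If $p\le q$, then $\mathcal R_n\asymp n^{-2k/(2k+2p+1)}$ for every $x<\tau$.

(ii) Suppose that $d=p-q>0$ and that neither $x/a$ nor $(\tau-x)/a$ is an integer. Put $l=\lceil x/a\rceil$ and $r=\lfloor(\tau-x)/a\rfloor$. Then
$$\mathcal R_n\asymp n^{-\frac{2k}{2k+2q+1}}+n^{-\frac{2(k+rd)}{2k+2q+1+2(l+r)d}}.$$
In particular, the rate $n^{-2k/(2k+2q+1)}$ holds if and only if $(2q+1)r\ge2kl$.

The last condition is a discrete version of $\tau\ge\tau_*$, which reads $(2\beta+1)(\tau-x)\ge2kx$.

Write $\boldsymbol\delta_c$ for the unit mass at $c$. Say that a compactly supported distribution $H$ has *degree* $\mu$ if $|\partial_u^j\tilde H(iu)|\lesssim(1+|u|)^{\mu-j}$ for every $j\ge0$. Degrees add under convolution. The following lemma collects the standard facts that we need.

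**Lemma 2.6.** (a) For every small $\eta>0$, there are distributions $U,V,U^\sharp,V^\sharp$ supported in $[-\eta,\eta]$, of degrees $-p,-q,p,q$, such that
$$f_E-U-\boldsymbol\delta_a*V,\qquad U*U^\sharp-\boldsymbol\delta_0,\qquad V*V^\sharp-\boldsymbol\delta_0$$
belong to $C_c^\infty$.

(b) Let $H$ have degree $\mu$, let $t\ge1$, and let $K$ be as in the proof of Theorem 2.2, with $N>|\mu|+1$. Then $\|H*K(t\,\cdot)\|_2\lesssim t^{\mu-1/2}$. If $b$ is a signed sum of disjointly supported translates of $K(t\,\cdot)$, spaced at least $1/t$ apart, then $\|H*b\|_\infty\lesssim t^\mu$.

*Proof.* (a) Obtain $U$ and $\boldsymbol\delta_a*V$ by multiplying $f_E$ by smooth cutoffs near its endpoints. The endpoint expansion of Fourier integrals [18, Section 2.8] gives the stated degrees. It also gives $|\tilde U(iu)|\asymp|u|^{-p}$ and $|\tilde V(iu)|\asymp|u|^{-q}$ for large $|u|$.

Extend $1/\tilde U(iu)$ smoothly from large $|u|$ to all $u$. Its inverse Fourier transform agrees with a Schwartz function outside any neighborhood of the origin. Cutting it off near the origin gives $U^\sharp$. The construction of $V^\sharp$ is the same.

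(b) The first estimate follows from Plancherel's identity. For the second, the $N$th derivative of $b$ is $\lesssim t^N$, and $b$ has an $N$th primitive that is $\lesssim t^{-N}$. Its Littlewood–Paley piece at frequency $2^j$ therefore has supremum norm $\lesssim\min(2^j/t,\,t/2^j)^N$. The corresponding piece of $H$ has $L^1$ norm $\lesssim2^{j\mu}$. Sum over $j\ge0$. $\square$

*Proof of Theorem 2.3.* In part (i), let $l$ be any integer greater than $x/a$. In both parts, take $\eta$ so small that $l(a-\eta)>x$.

*Inversion from the left.* Split $f_E=f_1+f_2$ by a smooth cutoff, so that $f_1$ vanishes near $a$ and $f_2$ is supported in $[a-\eta,a]$. Uniformly on $\operatorname{Re}s\ge0$, we have $\tilde f_1(s)\sim cs^{-p}$ as $|s|\to\infty$, with $c>0$. To see this, subtract $y^{p-1}e^{-y}$ times a polynomial chosen to match $f_1$ to high order at zero, and integrate the remainder by parts.

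On some half-plane $\operatorname{Re}s\ge\sigma>0$, the function $1/\tilde f_1$ is therefore holomorphic and $\lesssim|s|^p$. It is the transform of a distribution $A$ supported in $[0,\infty)$. Put
$$F^+=A*\sum_{j=0}^{l-1}(-A*f_2)^{*j},\qquad\text{so that}\qquad F^+*f_E=\boldsymbol\delta_0-(-A*f_2)^{*l}.$$
The last term is supported in $(x,\infty)$. On the line $\operatorname{Re}s=\sigma$ we have $|\tilde f_2(s)|\lesssim|s|^{-q}$. Plancherel's identity on that line gives
$$\|F^+*\kappa_t\|_{L^2(0,x)}\lesssim t^{\,p+(l-1)(p-q)_++1/2}.\tag{2.10}$$

If $p\le q$, take $\psi=F^+*\kappa_t$ in Lemma 2.1. This gives $\mathcal R_n^{1/2}\lesssim t^{-k}+n^{-1/2}t^{p+1/2}$. Choosing $t=n^{1/(2k+2p+1)}$ and using Theorem 2.2(i) proves part (i).

*Inversion from the right.* Now let $d>0$, and require also $r(a+\eta)<\tau-x$. Put
$$S=\boldsymbol\delta_0-\boldsymbol\delta_{-a}*V^\sharp*f_E,\qquad F^-=\boldsymbol\delta_{-a}*V^\sharp*\sum_{j=0}^{r-1}S^{*j},$$
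with $F^-=0$ if $r=0$. By Lemma 2.6(a), $S+\boldsymbol\delta_{-a}*V^\sharp*U\in C_c^\infty$. Hence
$$|\tilde S(iu)|\lesssim(1+|u|)^{-d},\qquad|\tilde F^-(iu)|\lesssim(1+|u|)^q,\qquad F^-*f_E=\boldsymbol\delta_0-S^{*r}.$$
Moreover, $F^-$ is supported in $[-r(a+\eta),\infty)$.

*The upper bound in (ii).* We invert low frequencies from the left and high frequencies from the right. Let
$$t=n^{1/(2k+2q+1+2(l+r)d)},\qquad t'=n^{1/(2k+2q+1)},\qquad\psi=F^+*\kappa_t+F^-*(\kappa_{t'}-\kappa_t).$$
This kernel is admissible. For $h$ as in Lemma 2.1, we have on $(0,x)$
$$\psi*f_E*h-h=(\kappa_{t'}*h-h)-S^{*r}*(\kappa_{t'}-\kappa_t)*h .$$
By Lemma 2.1, (1.2) and (2.10),
$$\mathcal R_n^{1/2}\lesssim(t')^{-k}+t^{-k-rd}+n^{-1/2}\big\{t^{\,q+ld+1/2}+(t')^{q+1/2}\big\}\lesssim(t')^{-k}+t^{-k-rd}.$$

*The lower bound in (ii).* Theorem 2.2(i) supplies the first term. For the second, put $H_0=\boldsymbol\delta_0$ and, for $j>0$,
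$$H_j=(-U^\sharp*V)^{*j},\qquad H_{-j}=(-V^\sharp*U)^{*j}.$$
For every integer $j$, the distribution $H_j$ has degree $jd$, and $U*H_j+V*H_{j-1}\in C_c^\infty$.

Let $I=[x-\eta,x]$, and let $I_j$ be the $2(l+r+1)\eta$-neighborhood of $I+ja$. We have $(l-1)a<x$ and $x+ra<\tau<x+(r+1)a$. So we can take $\eta$ small enough that:

- $I\subset[x_0,x]$;
- $I_{1-l},\dots,I_r$ are disjoint subsets of $[\eta,\tau]$;
- $I_{r+1}\subset(\tau,\infty)$.

Place in $I$ a number of order $t$ of bumps $K_i(v)=t^{-k-rd}K(t(v-v_i))$, spaced $1/t$ apart. Define
$$g_i=\sum_{j=1-l}^r\boldsymbol\delta_{ja}*H_j*K_i .$$
The $j$th term is supported in $I_j$, so $g_i=K_i$ on $I$. Lemma 2.6(b), applied to the $H_j$ and their first $k$ derivatives, gives $\|\sum\omega_ig_i\|_{C^k}\lesssim1$.

The convolution with $f_E$ telescopes:
$$f_E*g_i=\boldsymbol\delta_{(1-l)a}*U*H_{1-l}*K_i+\boldsymbol\delta_{(r+1)a}*V*H_r*K_i+\zeta_1*K_i,$$
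where $\zeta_1\in C_c^\infty$ is fixed. The second term is supported beyond $\tau$. Both $U*H_{1-l}$ and $\zeta_1$ have degree $-q-ld$. Lemma 2.6(b) therefore gives
$$\|f_E*g_i\|_{L^2(0,\tau)}\lesssim t^{-k-rd-q-ld-1/2}=n^{-1/2}.$$
Lemma 2.4 yields $\mathcal R_n\gtrsim t^{-2(k+rd)}$. Comparing the two exponents gives the last assertion. $\square$

# CHAPTER 3: EXAMPLES

The values in this chapter are computed from the theorems. No simulation is involved.

**Example 1 (Exponential error).** This is the ordinary smooth error used in [1]. By Remark 2.1 and Theorem 2.2(i), it gives the complete-data rate whenever $\tau>x$. Theorem 2.2(ii), with $\beta=1$, $a=0$ and $\eta_0=0.01$, changes its density by at most one percent and leaves $|\varphi|$ unchanged. For $k=2$, the modified error loses that rate whenever $\tau<7x/3$.

**Example 2 (Uniform extremes).** The maximum and the minimum of $p\ge2$ independent uniform variables on $[0,a]$ are reflections of each other in law, so they have the same $|\varphi|$. For the maximum,
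$$it\varphi(t)=f_E(a-)e^{ita}-\int_0^ae^{ity}f_E'(y)\,dy .$$
The integral tends to zero as $|t|\to\infty$, and its modulus is less than $f_E(a-)$ for $t\ne0$. So both errors are ordinary smooth of order one. The minimum has delay $0$, and the maximum has delay $a$.

If $a>\tau$, Theorem 2.3 gives the maximum the exponent $2k/(2k+2p+1)$, which tends to zero as $p$ grows. Theorem 2.1 therefore cannot hold without some restriction on the delay.

| Error | $x=2.5$ | $x=4.5$ | $x=6.5$ | $x=8.5$ |
|---|---|---|---|---|
| Exponential | 4/7 | 4/7 | 4/7 | 4/7 |
| Modified exponential | 4/7 | 11/20 | 7/20 | 3/20 |
| Minimum of two uniforms on $[0,1]$ | 4/7 | 4/7 | 4/7 | 4/7 |
| Maximum of two uniforms on $[0,1]$ | 4/7 | 14/27 | 10/27 | 6/27 |

Table 1: The limit of $-\log\mathcal R_n/\log n$ for $k=2$ and $\tau=10$. All four errors have $\beta=1$.

# CHAPTER 4: CONCLUSION AND FUTURE STUDIES

Under finite follow-up, the modulus of the characteristic function of a nonnegative error does not determine the minimax rate. Under Assumption A, follow-up beyond $x\{1+2k/(2\beta+1)\}$ preserves the complete-data rate for every ordinary smooth error of order $\beta$ and zero delay. No shorter threshold does so for the whole class. Errors of Beta type with a rougher right endpoint obey a discrete version of the same rule.

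Several questions remain open. We have not determined the factor $n^{o(1)}$ in Corollary 2.1, so at $\tau=\tau_*$ only the exponent is known. For positive delay, the two general bounds agree in the order $a\log(1/a)$ but not in its constant. Pointwise loss, an estimated censoring law and adaptation to $k$ have not been treated.
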